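# Phase transitions in nonparametric regressions with a known Taylor polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the $k$th derivative of a regression function is bounded by $R_k$ for $k\le s$, and that its Taylor polynomial of degree $s-1$ at one point is known. We study the minimax mean integrated squared error (MISE) uniformly in $s$. The risk stays on a plateau until $n$ reaches a critical size $n_*$. For $R_k=1$, $(k-1)!$ and $k!$, and with $t=\log(n/n_*)$, we show that: (i) if $\log (2s)\precsim t\le s$, the optimal rate is $\frac{t}{n\log(es/t)}$; (ii) if $t\ge s$, it is $\frac sn e^{t/(2s+1)}$. For arbitrary $R_k$, a truncated Denjoy–Carleman sum decides whether the Taylor polynomial is informative. For non-analytic classes we find the exact asymptotic risk.

The main tool is an obstacle problem in a half-plane. For every log-convex sequence $(R_k)$, it determines the largest possible size of a function with a zero of order $s$ to within a factor of order $s^2$.

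## 1 Introduction

Consider the regression model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $|f^{(k)}|\le R_k$ on $[-1,1]$ for $k=0,\dots,s$. For fixed $s$, the minimax MISE has order $n^{-2s/(2s+1)}$. Zhu (2021) seeks bounds whose constants do not depend on $s$ (her $\gamma+1$). She finds that, for $R_k\asymp1$, the classical rate takes over at $n=s^{2s+1}$. Her analysis splits $f$ into its Taylor polynomial at the origin and a remainder. The small sample regime is attributed to the polynomial. The remainders form the *Hölder subclass*, which is assigned the classical rate at every $n$.

We ask how much of the estimation problem is left once the Taylor polynomial is known. For fixed $s$ the question is empty, since $s$ numbers cannot change a nonparametric rate. It has content in Zhu's framework, where $s$ may be large and each derivative has its own bound. The answer has three parts.

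- **The Hölder subclass has phase transitions of its own.** For Zhu's three classes we find the optimal rate, with universal constants, from just above a critical sample size $n_*$ onward. The three classes obey the same law as functions of $n/n_*$.
- **An obstacle problem gives $n_*$ for every log-convex $(R_k)$.** For $R_k=k!$ the transition occurs at $n=e^{2c_*s+O(\log s)}$, where $0.29<c_*<0.43$.
- **The value of the Taylor polynomial is governed by a truncation $\Lambda_n$ of $\sum_kR_{k-1}/R_k$.** For non-analytic classes, knowing the polynomial multiplies the minimax MISE by $(1-\frac2\pi\Lambda_n)_++o(1)$.

## 2 Overview of our results

### 2.1 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. They may depend on the two constants in Assumption 1 below, but not on $n$, $s$ or $(R_k)$. The symbols $\precsim,\succsim,\asymp$ hide such constants. We write $|\cdot|_\infty$ for the supremum norm, $|\cdot|_{2,\mathbb P}$ for the $L^2$ norm under the law $\mathbb P$ of $X_i$, and
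$$\mathcal R(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E|\tilde f-f|_{2,\mathbb P}^2 .$$

**Definition 1 (Hölder class and subclass).** Let $s\ge1$ and $R_0,\dots,R_s>0$. The class $\mathcal U$ consists of the functions on $[-1,1]$ with $f^{(s-1)}$ Lipschitz and $|f^{(k)}|\le R_k$ for $k\le s$ (a.e. for $k=s$). Its subclass $\mathcal U_2$ is defined by $f^{(k)}(0)=0$ for all $k<s$. Put
$$D=\sup_{f\in\mathcal U_2}|f|_\infty,\qquad n_*=\sigma^2/D^2,$$
where $\sigma^2$ is the noise variance.

These are Zhu's $\mathcal U_{\gamma+1}$ and $\mathcal U_{\gamma+1,2}$. Two members of $\mathcal U$ with the same Taylor polynomial differ by a member of $2\mathcal U_2$. Hence the worst case risk with a known Taylor polynomial lies between $\mathcal R(\mathcal U_2)$ and $\mathcal R(2\mathcal U_2)\le4\mathcal R(\mathcal U_2)$.

**Definition 2 (associated functions).** Let $(\check R_k)$ be the largest log-convex minorant of $(R_k)$, so that $a_k=\check R_{k-1}/\check R_k$ is nonincreasing. For $r>0$, put $b_k=\min\{a_k,1/r\}$ and
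$$T(r)=\max_{0\le k\le s}\frac{r^k}{R_k},\quad \kappa(r)=\#\{k:a_kr>1\},\quad \Lambda(r)=\sum_{k=1}^sb_k,\quad w(r)=\max_k kb_k .$$

Here $T$ is Ostrowski's function. The definitions give
$$T(r)=\frac1{R_0}\prod_k\max\{1,a_kr\}=\frac{r^{\kappa}}{R_\kappa},\quad \frac\kappa r\le w\le\Lambda,\quad \sum_kb_k^2\le\frac{2w}r,\quad d\Lambda=-\frac{d\log T}r.\tag{2}$$
The third relation uses $b_k\le\min\{1/r,w/k\}$. Also,
$$M_k:=\frac1{T(r)\,b_1\cdots b_k}\le R_k\ \text{ for all }k,\qquad M_k=\check R_k\ \text{ for }k\ge\kappa.\tag{3}$$
Finally, set $\Omega_n=\min_k(nR_k^2/\sigma^2)^{1/(2k+1)}$ and $\Lambda_n=\Lambda(\Omega_n)$. Then $\Omega_n$ is the unique solution of
$$T(\Omega_n)^{-2}=\sigma^2\Omega_n/n.\tag{4}$$

**Definition 3 (barriers).** Let $\mathbb H=\{z:\Re z>0\}$. A function $W:\mathbb H\to[0,\infty]$ is an *$L$-barrier* if $W(z)-\log T(|z|)$ is superharmonic and $W(z)-L\Re z$ is bounded below. The value of the obstacle problem is
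$$E=\inf\{e^{W(r)}/T(r):\ W\text{ is a 1-barrier},\ 0<r\le10s\}.$$

Since $\log T(|z|)$ is subharmonic, $\Re z$ is a 1-barrier. For the same reason, if $W$ is a 1-barrier and $0<L\le1$, then both $W$ and $LW$ are $L$-barriers.

### 2.2 Our contributions

The statistical results are Theorems 1–4. The main analytic contribution is Lemma 1, which shows that $D$ equals $E$ up to a polynomial in $s$. Both quantities are typically exponentially small, so this locates the transition precisely. The same method gives the widths of $\mathcal U_2$ near the transition (Lemma 2).

The results also correct some statements in Zhu (2021). Her Lemma 2 and Theorem 4(ii) give lower bounds for $\mathcal U_2$ that cannot hold with constants independent of $s$: when $R_k=1$, every member of $\mathcal U_2$ is bounded by $1/s!$. Moreover, Theorem 1(iii) below shows that the large sample upper bounds in her Theorems 5 and 6 lack a factor $s$ when $R_k=(k-1)!$ or $k!$. Nothing here contradicts her rates for the full standard classes.

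### 2.3 Related literature and the novelty of our results

Bounding $D$ is a finite form of the Denjoy–Carleman problem, going back to Borel and to Carleman (1926). The standard tool on an interval is the inequality of Bang (1953); see Nazarov, Sodin and Volberg (2004) and Rainer (2022). It determines the relevant length scale only up to a constant factor, and so misses $D$ by an exponential factor when $R_k=k!$.

Matsaev and Sodin (2002) find the asymptotic depth of a zero of infinite order for regular non-quasianalytic classes on the whole line. Gaisin and Gaisin (2023) study the same extremal function near the zero and relate it to weighted polynomial approximation. Koehler and Wu (2025) give a quantitative Denjoy–Carleman theorem on a half-line. To our knowledge, no two-sided estimate with polynomial loss was available on a bounded interval, where the extremal function exploits the absence of constraints beyond the endpoint.

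The constant $2/\pi$ is classical in this subject (Hirschman, 1950). Nazarov, Sodin and Volberg suggest that Hirschman's method should improve Bang's constant for regular sequences. We need a version that is uniform in the sequence and derive it from Lemma 1, claiming no novelty for the constant.

For classes without a vanishing condition, see Belykh (2018) on entropy and Golubev, Levit and Tsybakov (1996) on exact risks for analytic functions. We know of no earlier work on the transitions of $\mathcal R(\mathcal U_2)$.

### 2.4 Organization

Section 3 states the minimax results and Section 4 the estimates behind them. Section 5 lists open questions. Appendices A and B prove the results of Sections 4 and 3, respectively. Appendix C contains supporting lemmas.

## 3 Minimax optimal rates

**Assumption 1.** The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the $X_i$. The $X_i$ are i.i.d. with a given density $p\ge c_0>0$ on $[-1,1]$. Moreover, $R_0\le C_0\sigma$.

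This assumption is in force throughout.

### 3.1 The standard and factorial classes

The *standard class* has $R_k=1$. The *factorial classes* have $R_k=k!$, or $R_0=1$ and $R_k=(k-1)!$. A common factor in the $R_k$ can be absorbed into $\sigma$.

**Theorem 1 (rates).** *For these three classes, let $t=\log(n/n_*)$. There is a universal constant $C_1$ with the following properties.*

*(i) If $t\le C_1\log(2s)$, then $(2s)^{-C}D^2\le\mathcal R(\mathcal U_2)\le D^2$.*

*(ii) If $C_1\log(2s)\le t\le s$, then*
$$\mathcal R(\mathcal U_2)\asymp\frac{\sigma^2}n\,\frac t{\log(es/t)}.$$

*(iii) If $t\ge s$, then*
$$\mathcal R(\mathcal U_2)\asymp\mathcal R(\mathcal U)\asymp\frac{\sigma^2s}n\,e^{t/(2s+1)}\asymp R_s^{\frac2{2s+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+1}}.$$

The proof is in Appendix B.1.

#### The intuition behind

A zero of order $s$ keeps $f$ below the noise level on an interval around the origin. For $n\le n_*$, this interval is the whole domain. Just above $n_*$, the function is visible only within distance of order $t/s$ from $\pm1$. There it is a fixed exponential times a slowly varying factor, and the $m$th degree of freedom has size $D(m/s)^{\Theta(m)}$. Counting those that exceed $\sigma/\sqrt n$ gives part (ii).

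### 3.2 General derivative bounds

**Theorem 2 (critical sample size).**

*(i) For any $(R_k)$ and all $n\le n_*$, $\mathcal R(\mathcal U_2)\asymp\sup_{f\in\mathcal U_2}|f|^2_{2,\mathbb P}$.*

*(ii) If $(R_k)$ is log-convex, then $s^{-4}\sigma^2E^{-2}\precsim n_*\precsim s^4\sigma^2E^{-2}$.*

*(iii) For the standard class, $n_*=\sigma^2(s!)^2$. For both factorial classes,*
$$\log(n_*/\sigma^2)=2c_*s+O(\log 2s),$$
*where $c_*\in(0.29,0.43)$ is defined by the obstacle problem in Lemma A.1.*

The next result needs no condition on $(R_k)$. Let $r_n(L)=\min\{r\ge\Omega_n:\Lambda(r)\le L\}$.

**Theorem 3 (arbitrary bounds).** *There is a universal $c_1>0$ such that*
$$T(r_n(c_1))^{-2}\precsim\mathcal R(\mathcal U_2)\precsim T(r_n(e))^{-2},\qquad \mathcal R(\mathcal U)\succsim\sigma^2\Omega_n/n.$$
*If $\Lambda_n\le c_1$, then $\mathcal R(\mathcal U_2)\asymp\mathcal R(\mathcal U)\asymp\sigma^2\Omega_n/n$. If $\Lambda_n\ge e$, then $\mathcal R(\mathcal U_2)\precsim e^{-2\Omega_n(\Lambda_n-e)}\mathcal R(\mathcal U)$.*

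These theorems are proved in Appendices B.2 and B.3.

### 3.3 Exact constants for non-analytic classes

**Theorem 4.** *Let $s$ and the log-convex sequence $(R_k)$ depend on $n$ in such a way that $\kappa(\Omega_n/2)\to\infty$ and $w(\Omega_n)\to0$. Then*
$$\mathcal R(\mathcal U)=\frac{2\sigma^2\Omega_n}{\pi n}\,[1+o(1)],\qquad \mathcal R(\mathcal U_2)=\frac{2\sigma^2\Omega_n}{\pi n}\Big[\Big(1-\frac2\pi\Lambda_n\Big)_++o(1)\Big].$$

The proof is in Appendix B.4. For fixed $\sigma$, the conditions hold whenever $s\to\infty$ and $(R_k)$ is a fixed log-convex sequence with $kR_{k-1}/R_k\to0$.

For example, take Denjoy's class $R_k=\prod_{j\le k}j\log(j+1)$ and $s=\lceil(\log n)^\beta\rceil$ with $\beta>1$. Then $\kappa(\Omega_n)\asymp\log n$ and $\Lambda_n\to\log\beta$. The ratio of the two risks tends to $(1-\frac2\pi\log\beta)_+$, which reaches zero at $\beta=e^{\pi/2}$.

## 4 Radius and widths of the Hölder subclass

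### 4.1 The obstacle problem

**Lemma 1.** *Let $(R_k)$ be log-convex.*

*(i) If $0<L\le1$, $W$ is an $L$-barrier and $r>0$, then every $f\in\mathcal U_2$ satisfies*
$$|f(\pm L)|\precsim\big(1+r+r^2w(r)^2\big)\,e^{W(r)}/T(r).$$

*(ii) We have $E/(s\log2s)\precsim D\precsim s^2E$.*

For the upper bound, we patch the Laplace transforms of all the derivatives of $f$ into one almost holomorphic function. We then make it holomorphic on the set where it is large. This second device is the similarity principle, in the form used by Volberg for his theorem on the logarithmic integral (Koosis, 1988, Chapter VII). For the lower bound, duality produces a weighted polynomial, and its *derivative* yields a barrier.

### 4.2 Widths near the transition

**Lemma 2.** *The following hold for the standard and factorial classes.*

*(i) For $1\le m\le s$, $\mathcal U_2$ contains the $L^2(\mathbb P)$ ball of radius $De^{-Cm\log(es/m)}$ of some $m$-dimensional space.*

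*(ii) There is a universal $c_2\le1/e$ such that, for $\log(2s)\le u\le c_2s$, some space of dimension at most $Cu/\log(s/u)$ approximates every $f\in\mathcal U_2$ uniformly within $s^CDe^{-u}$.*

### 4.3 The interval on which the subclass is small

**Lemma 3.** *Let $f\in\mathcal U_2$, $r>0$ and $|x|\le1$.*

*(i) (Bang) If $|x|\le\Lambda(r)/e$, then $|f(x)|\le1/T(r)$.*

*(ii) If $(R_k)$ is log-convex and $|x|\le\frac2\pi\Lambda(r)-Cw(r)$, then $|f(x)|\precsim(1+r+r^2w(r)^2)/T(r)$.*

The converse is a quantitative form of the Paley–Wiener construction by outer functions.

**Lemma 4.** *Let $\beta_1\ge\dots\ge\beta_s>0$ and $\nu=\max_kk\beta_k$. There is a $\chi\in C^s(\mathbb R)$ that vanishes on $(-\infty,0]$, satisfies $|\chi^{(j)}|\le C/(\beta_1\cdots\beta_j)$ for $0\le j\le s$, and is at least $1/2$ for $x\ge\frac2\pi\sum_k\beta_k+C\nu$.*

## 5 Discussions

Three questions remain open. First, we have no closed form for $c_*$. Second, Theorem 1(i) determines the risk only up to a power of $s$, and we do not know the exact constant in Theorem 1(ii). Third, Lemma 1 uses log-convexity to control the derivatives at the endpoint. Without it, we can locate the transition only to the accuracy of Theorem 3.

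# Appendices

## A Proofs for Section 4

We use the gluing lemma (Ransford, 1995, Theorem 2.4.5). Let $v$ be superharmonic in $\mathbb H$, and let $v'$ be superharmonic near the relative closure of an open set $G\subset\mathbb H$, with $v'\ge v$ on $\partial G\cap\mathbb H$. Then replacing $v$ by $\min\{v,v'\}$ on $G$ preserves superharmonicity.

We also use the function
$$J(z)=\tfrac12\Re z\,(1-|z|^{-2})_+\ \ge\ \tfrac12\Re z-\tfrac12.$$
The difference $J(z)-\log^+|z|$ is continuous and is harmonic off the unit circle. Its radial derivative jumps by $\cos\theta-1\le0$ at $e^{i\theta}$, so it is superharmonic in $\mathbb H$. A closely related potential occurs in Pritsker and Varga (1997).

### A.1 Proof for Lemma 1

By symmetry, consider $f(L)$. If $a_1r<1$, then $T(r)=1/R_0$ and (i) is trivial. Assume therefore that $a_1r\ge1$. Put $N=rw(r)$, $K=1+r+N^2$ and $\mu(z)=\max\{1,|z|/r\}$. We abbreviate $T(|z|)$ to $T$.

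**Step 1 (an almost holomorphic transform).** Let
$$\Psi_k(z)=z^{1-k}\int_0^Lf^{(k)}(x)e^{z(L-x)}dx.$$
Since $f^{(k-1)}(0)=0$, integration by parts gives $\Psi_k=\Psi_{k-1}+f^{(k-1)}(L)z^{1-k}$. Define
$$\Psi(z)=\Psi_0(z)+\sum_{k=1}^s\vartheta_k(|z|)f^{(k-1)}(L)z^{1-k},\qquad\vartheta_k(u)=\min\{1,(1+k\log(a_ku))_+\}.\tag{5}$$
The factor $\vartheta_k$ rises from 0 to 1 across the annulus $A_k=\{e^{-1/k}\le a_k|z|\le1\}$, whose area is at most $2\pi/(ka_k^2)$.

Log-convexity gives $T(1/a_k)=a_k^{1-k}/R_{k-1}$, and by definition $k\min\{a_kr,1\}\le N$. Hence, on $A_k$,
$$R_{k-1}|z|^{1-k}T\le e,\qquad k\le eN\mu(z).\tag{6}$$
Now $\Psi$ differs from $\Psi_{\kappa(|z|)}$ only by terms with $z\in A_k$. By (2), $|\Psi_{\kappa(|z|)}|T\le|z|e^{L(\Re z)_+}$. Thus (6) yields
$$|\Psi|T\le4K\mu(z)e^{L(\Re z)_+},\qquad|\bar\partial\Psi|T\le C\sum_kka_k1_{A_k}.\tag{7}$$

**Step 2 (maximum principle).** Let $\Theta(z)=5K|1+z/r|^2$. In $\mathbb H$, $\log\Theta$ is harmonic and $\Theta\ge5K\mu^2$. Put
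$$O=\{z\in\mathbb H:|\Psi|T>\Theta\},\qquad \omega=1_O\,\bar\partial\Psi/\Psi.$$
By (7), the closure of $O$ misses the imaginary axis. By (6), $\Theta\succsim k^2$ on $A_k\cap\mathbb H$, so $|\omega|\le C\sum_k(a_k/k)1_{A_k}$.

The integral of $|z-\zeta|^{-1}$ over a set of area $A$ is at most $2\sqrt{\pi A}$. Therefore the Cauchy transform $\hat\omega=\omega*\frac1{\pi z}$ satisfies
$$|\hat\omega|\le C\sum_kk^{-3/2}\le C.$$
It is continuous, lies in $W^{1,2}_{\rm loc}$, and solves $\bar\partial\hat\omega=\omega$. By Weyl's lemma, $\Psi e^{-\hat\omega}$ is holomorphic in $O$. Consequently
$$\log|\Psi e^{-\hat\omega}|-\log\Theta-(W-\log T)$$
is subharmonic in $O$. It is bounded above, by (7) and the growth of $W$. Its upper limits on $\partial O$ are at most $C$, because $W\ge0$. By the Phragmén–Lindelöf principle, it is at most $C$ throughout $O$. Hence, on the circle $|z|=r$,
$$|\Psi(z)|\precsim Ke^{W(z)}/T(r)\ \text{ if }\Re z>0,\qquad|\Psi(z)|\precsim K/T(r)\ \text{ if }\Re z\le0.\tag{8}$$

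**Step 3 (polarization).** Fix $\alpha\in(0,\pi/2)$ and let $z^*=e^{2i\alpha}\bar z$. On the sector $\alpha<\arg z<\pi/2$ we have $|z^*|=|z|$ and $\Re z^*\ge\Re z$. By the gluing lemma, replacing $W(z)$ by $\min\{W(z),W(z^*)\}$ on this sector gives another $L$-barrier.

Applying (8) to the new barrier at $z=re^{2i\alpha}$, for $\alpha<\pi/4$, replaces $W(z)$ by $W(r)$. Negative arguments follow from $|\Psi(\bar z)|=|\Psi(z)|$. By (5), the mean of $\Psi$ over $|z|=r$ is $f(L)$. This proves (i). Since $N\le s$, it also gives $D\precsim s^2E$.

**Step 4 (duality).** The barrier $\Re z$ shows that $E\le R_0$, so for the lower bound we may assume $D\le R_0/2$. Taylor's formula gives $D\le R_k$ for all $k$. Hence $T(1/2)\le1/(2D)$.

Equip functions on $[0,1]$ with the norm $\max_k|f^{(k)}|_\infty/R_k$. On the subspace where $f^{(k)}(0)=0$ for $k<s$, evaluation at 1 has norm at most $D$. A Hahn–Banach extension has the form $f(1)-\sum_{k<s}\gamma_kf^{(k)}(0)$. Taking real parts shows that it obeys the same bound on complex functions.

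Apply it to $f(x)=e^{zx}$. With $P(z)=\sum_k\gamma_kz^k$, we obtain
$$B(z):=\frac{1-P(z)e^{-z}}D,\qquad|B(z)|\le T(|z|)e^{(-\Re z)_+}\quad(z\in\mathbb C).$$
In particular $|B(1/2)|\le1/(2D)$, whereas $B(x)\to1/D$ as $x\to\infty$.

For $z\in\mathbb H$, Cauchy's estimate on the disc of radius $|z|/(|z|+s)$ gives $|B'(z)|\le e^2T(|z|)(|z|+s)/|z|$. Therefore
$$F(z)=\frac{zB'(z)}{11(z+s)}$$
is holomorphic in $\mathbb H$ and satisfies $|F|\le T$. Since $zB'(z)e^z$ is a nonzero polynomial of degree at most $s$, the function $|F|e^{\Re z}/T$ is bounded. Thus $\log(T/|F|)$ is a 1-barrier. The definition of $E$ now gives
$$|xB'(x)|\le121s/E\qquad(0<x\le10s).$$
For $x\ge10s$, Chebyshev's bound for the growth of a polynomial outside $[0,s]$ gives
$$|xB'(x)|\le(121s/E)(4ex/s)^se^{-x}\le(121s/E)e^{-x/2}.$$
It follows that $1/(2D)\le\int_{1/2}^\infty|B'|\precsim s\log(2s)/E$. ∎

### A.2 Lemma A.1 and its proof

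Let $\tau(z)=\int_0^1\log^+(|z|/u)\,du$. This equals $|z|$ for $|z|\le1$ and $1+\log|z|$ otherwise. Let $\mathcal V$ be the set of superharmonic $v$ on $\mathbb H$ such that $v+\tau\ge0$ and $v+\tau-\Re z$ is bounded below.

**Lemma A.1.** *The set $\mathcal V$ has a least element $v_*$. Put $W_*=v_*+\tau$ and $c_*=-\inf_{0<x\le10}v_*(x)$.*

*(i) For $R_k=k!$, we have $\log D=-c_*s+O(\log2s)$ and $D\ge2^{-s}$. Moreover, $0.29<c_*<0.43$.*

*(ii) The infimum is attained at a point $x_*$ with $W_*(x_*)>0$. For some $c,\beta>0$ and all $|\theta|<\pi/2$,*
$$W_*(x_*e^{i\theta})\le W_*(x_*)-c|\theta|^\beta.$$

**Proof.** We have $|\tau-\log|1+z||\le1$ on $\mathbb H$. For $v\in\mathcal V$, the minimum principle applied to $v-\Re z+\log|1+z|$ therefore gives $v+\tau\ge\Re z-2$. So $\mathcal V$ is the set of superharmonic majorants of the obstacle $(\Re z-3)_+-\tau$, and contact with the obstacle requires $\Re z\le2$. The set contains $\Re z-\tau$.

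A continuous obstacle with a superharmonic majorant has a least one. That majorant is continuous, is harmonic off the contact set, and is $C^1$ where the obstacle is $C^{1,1}$ (see Caffarelli, 1998). Thus $v_*$ exists, is $C^1$, and is harmonic where $W_*>0$. Also $W_*\le\Re z$.

(i) By Stirling's formula,
$$s\tau(r/s)-C\log2s\le\log T(r)\le s\tau(r/s).$$
Hence each 1-barrier $W$ gives an element $s^{-1}(W(sz)-\log T(s|z|))$ of $\mathcal V$. Conversely,
$$W(z)=sv_*(z/s)+\log T(|z|)+C\log2s\ \ge\ sW_*(z/s)\tag{9}$$
is a 1-barrier. So $\log E=-c_*s+O(\log2s)$, and Lemma 1(ii) gives the formula for $\log D$.

The function $\tanh^s(\pi z/4)$ is bounded by 1 in the strip $|\Im z|<1$. By Cauchy's estimates it belongs to $\mathcal U_2$. Thus $D\ge\tanh^s(\pi/4)\ge2^{-s}$ and $c_*\le\log\coth(\pi/4)<0.43$.

In the other direction, $\int_{e^{-2}}^1J(z/u)\,du-\tau(z)$ belongs to $\mathcal V$. Its value at $e^{-1/2}$ is $-\frac12e^{-1/2}+\frac14e^{-7/2}<-0.29$.

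(ii) The infimum is attained because $v_*(x)\ge-x$ and $c_*>0$. Suppose that $W_*(x_*)=0$. Then $x_*=c_*<1$, and $x_*$ is an interior minimum of both $v_*$ and $W_*$ on the real axis. This contradicts $W_*'-v_*'=1$.

The polarization of Step 3 above preserves $\mathcal V$, as does complex conjugation. By minimality, $\theta\mapsto W_*(x_*e^{i\theta})$ is even and nonincreasing in $|\theta|$. It is real analytic where it is positive, and it tends to 0 as $|\theta|\to\pi/2$. It is therefore not constant near 0, and its maximum there has finite order. ∎

### A.3 Proof for Lemma 2

The subclass for $(k-1)!$ is contained in the subclass for $k!$ and contains $1/s$ times it. It therefore suffices to treat $R_k=1$ and $R_k=k!$. In the first case $D=1/s!$, by Taylor's formula, and this value is attained by $x_+^s/s!$.

**The lower bound (i).** For $R_k=1$, take $f=x_+^s/s!$ and $\Pi(z)=z^s/s!$.

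For $R_k=k!$, take $f\in\mathcal U_2$ with $f=0$ on $[-1,0]$ and $f(1)=D$. Such a function exists by compactness, reflection and translation to the right. Let $\Pi$ be its Taylor polynomial of degree $s-1$ at 1.

In both cases, $\Pi(1)=D$ and $|f-\Pi|\le D(2(1-x))^s$ on $[0,1]$. In particular $|\Pi|\le2D$ on $[1/2,1]$. The Bernstein–Walsh inequality gives $|\Pi(z)|\le2De^{Cs\sqrt{|z-1|}}$ for $|z-1|\le1$.

Let $\delta=\epsilon(m/s)^2$, where $\epsilon\le1/2$ will be fixed below. Let $q$ be a real polynomial of degree less than $m$ with $\max_{|z-1|\le\delta}|q|=1$. On the circle $|z-1|=\delta$, the mean of $\log|q|$ is at least $-m\log2$ by Mahler's inequality, and the mean of $\log|\Pi|$ is at least $\log D$. Hence
$$\max_{|z-1|=\delta}|\Pi q|\ge2^{-m}D,\qquad\max_{|z-1|\le2\delta}|\Pi q|\le e^{Cm}D.$$

Apply the two-constants theorem in the larger disc, slit along $[1-\delta,1]$. It gives $\max_{[1-\delta,1]}|\Pi q|\ge e^{-Cm}D$. Cauchy's estimate for $(\Pi q)'$ then shows that $|\Pi q|\ge e^{-C'm}D$ on a subinterval of length $\delta e^{-C'm}$, where $C'$ does not depend on $\epsilon$. On that subinterval, $|(f-\Pi)q|\le(2\epsilon)^sD$. For a small universal $\epsilon$, we conclude that
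$$|fq|_{2,\mathbb P}\ge\sqrt\delta\,e^{-Cm}D.$$

Next, $|q|\le(3/\delta)^m$ on $|z-1|\le3$. There are two cases.

- If $R_k=k!$, Cauchy's estimates and Leibniz's rule give $|(fq)^{(k)}|\le2(3/\delta)^mk!$.
- If $R_k=1$, the coefficients of $q$ have absolute sum at most $2(3/\delta)^m$. Hence $|(fq)^{(k)}|\le2(3/\delta)^m\binom{s+m}m$ for $k\le s$.

In both cases $e^{-Cm\log(es/m)}fq\in\mathcal U_2$. This proves (i) for the space $\{fq:\deg q<m\}$.

**The upper bound (ii).** We take $c_2$ small, so that $s$ is large. There are a 1-barrier $W$ and a radius $r\asymp s$ such that
$$\kappa(r)\succsim s,\qquad W(r)\ge cs,\qquad \frac{e^{W(r)}}{T(r)}\le s^CD,\qquad W(re^{i\theta})\le W(r)-cs|\theta|^\beta.\tag{10}$$
For $R_k=1$, take $W=\Re z$ and $r=s$. For $R_k=k!$, take (9) and $r=sx_*$.

It suffices to approximate $f$ on $[0,1]$. Lemma 1(i), applied with the barrier $LW$, gives $|f(L)|\le s^CDe^{-cs(1-L)}$. We may therefore approximate $f$ by zero on $[0,1-y_0]$, where $y_0=u/(cs)$.

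For $0\le y\le y_0$, take $\Psi$ from (5) with $L=1$, and write $z=re^{i\theta}$. Then
$$\frac1{2\pi}\int_{-\pi}^\pi\Psi(z)e^{-yz}d\theta=\sum_{j<s}\vartheta_{j+1}(r)f^{(j)}(1)\frac{(-y)^j}{j!}.$$
This differs from $f(1-y)$ by at most $\sum_{j=\kappa(r)}^sR_jy^j/j!$. The latter sum equals $Dy^s$ if $R_k=1$, and is at most $2y^{\kappa(r)}$ if $R_k=k!$. In both cases it is at most $De^{-u}$ when $c_2$ is small.

By (8) and (10), $|\Psi(z)|\le s^CDe^{-cs|\theta|^\beta}$ on the whole circle. Also $|e^{-yz}|\le e^{Cu}$. Thus, with $\theta_0=(C''u/s)^{1/\beta}$ and $C''$ large, the arc $|\theta|>\theta_0$ contributes at most $s^CDe^{-u}$.

On the remaining arc, $|y(z-r)|\le Cu\theta_0$. Write $e^{-yz}=e^{-yr}e^{-y(z-r)}$, and keep the first $m=\lceil4\beta u/\log(s/u)\rceil$ Taylor terms of the second factor. For small $c_2$, the error in that factor is at most
$$(Cu\theta_0/m)^me^{Cu\theta_0}\le(u/s)^{m/(2\beta)}e^u\le e^{-u}.$$
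Hence $f(1-y)$ is within $s^CDe^{-u}$ of the span of the functions $y^je^{-ry}$, $j<m$. Finally, $m\precsim u/\log(s/u)$ because $u\ge\log2s$. ∎

### A.4 Proof for Lemma 3

**Part (i).** We recall Bang's argument. Let $0=k_0<\dots<k_l=s$ list 0 and the indices $k\ge\kappa(r)$ with $\check R_k=R_k$. Then $b_k$ is constant on each block $(k_{i-1},k_i]$, and $M_{k_i}=R_{k_i}$ for $i\ge1$. Put $x_i=e^{-1}\sum_{k>k_i}b_k$.

Suppose that $|f^{(j)}|\le e^{j-k_i}M_j$ on $[0,x_i]\cap[0,1]$ for all $j<k_i$. This is true for $i=l$. For $x$ in this set and $x\le x+h\le1$, Taylor's formula with remainder of order $k_i$ gives
$$|f^{(j)}(x+h)|\le\sum_{m=0}^{k_i-j}e^{j+m-k_i}M_{j+m}\frac{h^m}{m!}\le e^{j-k_i}M_j\exp(eh/b_{k_i}).$$
For $h\le x_{i-1}-x_i$, the right side is at most $e^{j-k_{i-1}}M_j$. Descending to $i=1$ gives $|f|\le M_0=1/T(r)$ on $[0,\Lambda/e]\cap[0,1]$.

**Part (ii).** By Lemma 1(i), it suffices to construct a $(\frac2\pi\Lambda-Cw)$-barrier with $W(r)=0$.

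**Step 1 (a harmonic function).** Let $h(z)=\frac2\pi\int_0^z\zeta^{-1}\arctan\zeta\,d\zeta$. This function is holomorphic in $\mathbb H$, is continuous on its closure, and satisfies $h(z)-h(1/z)=\log z$. Its real part $H$ is nonnegative, $H(iy)=\log^+|y|$, and $H-\log^+|z|$ is bounded.

Put $Q(x)=\frac1{2x}\log\left|\frac{1+x}{1-x}\right|$. The power series of $h$ and the inequality $|\Re z^{2j+1}|\le(2j+1)|z|^{2j}\Re z$ give the first bound below. The functional equation then gives the second.
$$|H(z)-\tfrac2\pi\Re z|\le\tfrac2\pi(Q(|z|)-1)\Re z\quad(|z|<1),\qquad H(z)\le\log^+|z|+\tfrac2\pi Q(|z|)\Re z.\tag{11}$$
The function $Q$ is $1+O(x^2)$ at 0, is $O(x^{-2})$ at infinity, and has a logarithmic singularity at 1. Hence, if $U$ is uniform on $[1-\eta,1]$ with $\eta\le1/2$,
$$\mathbb EQ(Ux)\le1_{\{x\le1\}}+C\log(1/\eta)\min\{x,1/x\}.\tag{12}$$

**Step 2 (two candidates).** Let $K_2>4$ be a constant fixed in Step 4. Let $m$ be the first index with $\sum_{\kappa<k\le m}a_k\ge K_2w$. If there is none, then $\Lambda\le(K_2+1)w$ and there is nothing to prove. Otherwise put $\rho=1/a_m$ and
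$$\Sigma=\sum_{k>m}a_k\ge\Lambda-(K_2+2)w.$$
For $k>m$, let $S_k=\sum_{m<j\le k}a_j$ and $\eta_k=\frac12e^{-\epsilon S_k/w}$, where $\epsilon\le1$. Let $U_k$ be uniform on $[1-\eta_k,1]$. Define
$$W_1=\sum_{\kappa<k\le m}J(a_kz),\qquad W_2=\big(\tfrac2\pi\Sigma+K_0w\big)\Re z+\sum_{k>m}\big[\log^+|a_kz|-\mathbb EH(U_ka_kz)\big].$$
By (2), both $W_i-\log T$ are superharmonic. Moreover, $W_2-\frac2\pi\Sigma\,\Re z$ is bounded below.

**Step 3 ($W_2$ is nonnegative).** Let $u=|z|$, and let $S$ be the sum of the $a_k$ with $k>m$ and $a_ku>1$. By (11) and (12),
$$\frac{W_2(z)}{\Re z}\ge K_0w+\frac2\pi S-C\sum_{k>m}a_k\Big(1+\frac{\epsilon S_k}w\Big)\min\Big\{a_ku,\frac1{a_ku}\Big\}.$$
Group the indices according to $2^{-i-1}<a_ku\le2^{-i}$, $i\in\mathbb Z$. Since $ka_k\le w$, the $a_k$ in each group sum to at most $2w$. In group $i$ we therefore have $S_k\le S+2w(i+1)_+$, while the minimum is at most $2^{1-|i|}$.

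The subtracted term is thus at most $C'(w+\epsilon S)$, with $C'$ absolute. Choosing $\epsilon\le2/(\pi C')$ and $K_0=C'$ gives $W_2\ge0$.

**Step 4 (gluing).** We have $\sum_{k>m}a_k\eta_k\le w/(2\epsilon)$ and $\sum_{k>m}a_k^2\le2w/\rho$. On the circle $|z|=\rho/2$, the first bound in (11) therefore gives
$$W_2\le\Big(K_0w+\sum_{k>m}a_k(\eta_k+a_k\rho)\Big)\Re z\le K_1w\,\Re z,$$
where $K_1$ does not depend on $K_2$.

The $a_k$ with $k\le m$ and $a_k\rho<4$ sum to at most $4ma_m\le4w$. Hence $W_1\ge\frac38(K_2-4)w\,\Re z$ on the same circle. It also follows that $a_k\rho\ge4$ for some $k>\kappa$, so $\rho\ge4r$.

Take $K_2=4+\frac83K_1$. Let $W=\min\{W_1,W_2\}$ for $|z|<\rho/2$, and $W=W_2$ elsewhere. By the gluing lemma, $W$ is a $\frac2\pi\Sigma$-barrier. Finally, $0\le W(r)\le W_1(r)=0$. ∎

### A.5 Proof for Lemma 4

With $h$ as above, let $F(z)=(1+\nu z)^{-2}\exp(-\sum_kh(\beta_kz))$. This function belongs to the Hardy space $H^2(\mathbb H)$ and is real on the real axis. It is therefore the Laplace transform of a real function $\psi$ supported on $[0,\infty)$. On the imaginary axis,
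$$|F(iy)|=(1+\nu^2y^2)^{-1}\prod_k\min\{1,1/|\beta_ky|\}.$$
Fourier inversion shows that $\psi\in C^{s-1}(\mathbb R)$ and $|\psi^{(j-1)}|\le1/(2\nu\beta_1\cdots\beta_{j-1})$ for $1\le j\le s$. Since $\beta_j\le\nu$, the function $\chi(x)=\int_0^x\psi$ has the required bounds for $j\ge1$. Also $\int\psi^2\precsim1/\nu$.

Let $\lambda=\frac2\pi\sum_k\beta_k$ and $g(y)=h'(iy)-2/\pi$. The function $g$ is $O(y^2)$ at 0, is bounded at infinity, and has logarithmic singularities at $\pm1$. Hence $\int|g|^2|y|^{-3}dy<\infty$. The locally absolutely continuous function $\tilde F(y)=F(iy)e^{i\lambda y}$ satisfies
$$|\tilde F'(y)|\le(1+\nu^2y^2)^{-1}\Big(2\nu+\sum_k\beta_k|g(\beta_ky)|\Big).$$
Use $(1+\nu^2y^2)^{-1}\le|\nu y|^{-3/2}$ on the terms of the sum. Minkowski's inequality and $\beta_k\le\nu/k$ then give
$$\|\tilde F'\|_{L^2}\precsim\nu^{1/2}+\nu^{-3/2}\sum_k\beta_k^2\precsim\nu^{1/2}.$$

By Plancherel's theorem, $\int(x-\lambda)^2\psi^2\precsim\nu$. The Cauchy–Schwarz inequality now yields $\int|\psi|\precsim1$ and $\int_{\lambda+y}^\infty|\psi|\precsim\sqrt{\nu/y}$. Since $\int\psi=F(0)=1$, the remaining claims follow. ∎

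## B Proofs for Section 3

### B.1 Proof for Theorem 1

In all three cases $s!\le R_s/D\le2^ss!$. Therefore
$$\Omega_n\le r_0:=(nR_s^2/\sigma^2)^{1/(2s+1)}\asymp se^{t/(2s+1)}.$$

**The upper bounds.** The zero estimator gives (i). If $C_1\log2s\le t\le c_2s$, apply Lemma C.3(i) to the space of Lemma 2(ii) with $u=t$. The squared approximation error is at most $s^{2C}e^{-t}\sigma^2/n$, which is below $\sigma^2/n$ for large $C_1$. If $t\ge c_2s$, Lemma C.3(iii) gives $\mathcal R(\mathcal U)\precsim\sigma^2(s+r_0)/n$. This has the order stated in (ii) and (iii).

**The lower bounds.** Lemmas 2(i) and C.1 give, for $1\le m\le s$,
$$\mathcal R(\mathcal U_2)\succsim\frac{\sigma^2}n\min\{m,\ e^{t-Cm\log(es/m)}\}.\tag{13}$$
Taking $m=1$ proves (i).

If $t\ge C_1\log2s$, let $t'=\min\{t,s\}$ and $m=\lceil ct'/\log(es/t')\rceil$. For small $c$ and large $C_1$, we have $Cm\log(es/m)\le t/2$, so the minimum in (13) is $m$. This proves (ii). It also proves (iii) for $t\le Ks$, where $K$ is any fixed constant. In the remaining case $s\le t<C_1\log2s$, the order $s$ is bounded and $m=1$ suffices.

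If $t\ge Ks$ with $K$ large, then $r_0\ge\max\{s,s/c_1\}$. Since $T(r)=r^s/R_s$ for $r\ge s$, (4) gives $\Omega_n=r_0$. Hence $\Lambda_n\le s/r_0\le c_1$, and Theorem 3 applies. ∎

### B.2 Proof for Theorem 2

For (i), use the zero estimator for the upper bound. For the lower bound, apply Lemma C.1 to the segment $[-f,f]$, noting that $|f|^2_{2,\mathbb P}\le D^2\le\sigma^2/n$. Part (ii) follows from Lemma 1(ii). Part (iii) follows from Lemma A.1 and the first paragraph of Appendix A.3. ∎

### B.3 Proof for Theorem 3

**The upper bounds.** If $\Lambda_n\le e$, then $\kappa(\Omega_n)\le e\Omega_n$ by (2). Lemma C.3(iii) gives $\mathcal R(\mathcal U)\precsim\sigma^2\Omega_n/n=T(\Omega_n)^{-2}$.

If $\Lambda_n\ge e$, then $\Lambda(r_n(e))=e$, and Lemma 3(i) gives $D\le1/T(r_n(e))$. Moreover, the last relation in (2) gives
$$\log\frac{T(r_n(e))}{T(\Omega_n)}\ge\Omega_n(\Lambda_n-e).$$

**The lower bounds.** Apply Lemma C.2 with $\eta=1/4$ and $r=r_n(c_1)$. Since $w\le\Lambda\le c_1$, we have $\ell\ge1/2$ for small $c_1$, and so $d\succsim r\ge\Omega_n$. By (4),
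$$\mathcal R(\mathcal U_2)\succsim\min\{\sigma^2d/n,\ T(r)^{-2}\}\succsim T(r)^{-2}.$$
The same argument for $\mathcal U$, with $r=\Omega_n$, gives $\mathcal R(\mathcal U)\succsim\sigma^2\Omega_n/n$. ∎

### B.4 Proof for Theorem 4

Write $\Omega=\Omega_n$ and $\ell_n=(1-\frac2\pi\Lambda_n)_+$, and fix $\eta\in(0,1/4]$. By (2), $\Omega\ge\kappa(\Omega)/w(\Omega)\to\infty$. Since $\kappa(\Omega/2)\to\infty$,
$$\frac{T(\Omega)}{T((1-\eta)\Omega)}\to\infty,\qquad\frac{T((1+\eta)\Omega)}{T(\Omega)}\to\infty,\qquad\frac{\sigma^2\Omega}n\le R_0^24^{-\kappa(\Omega/2)}=o(\sigma^2).\tag{14}$$

**The lower bounds.** Apply Lemma C.2 with $r=(1-\eta)\Omega$. Here $w(r)\le2w(\Omega)$ and $0\le\Lambda(r)-\Lambda_n\le w(\Omega)$. Thus, whenever $\ell_n\ge\eta$, we have $\ell=\ell_n+o(1)$. By (4) and (14), $dT(r)^2/\ell=o(n/\sigma^2)$. In all cases,
$$\mathcal R(\mathcal U_2)\ge\frac{2\sigma^2\Omega}{\pi n}(\ell_n-C\eta-o(1)).$$
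The same bound holds for $\mathcal U$ with $\ell_n$ replaced by 1.

**The upper bounds.** Let $r'$ be the least $u\ge\Omega$ with $T(u)\ge u^3T(\Omega)$. It exists once $s\ge4$. Integrating the last relation in (2) by parts gives
$$0\le\Lambda_n-\Lambda(r')\le\int_\Omega^\infty3u^{-2}\log u\,du\to0.$$
Also $w(r')\le w(\Omega)\to0$. Lemma 3(ii), applied at $r'$, shows that $|f(x)|=o(1/T(\Omega))$ uniformly over $f\in\mathcal U_2$ and $|x|\le1-\ell$. Here $\ell=\max\{\eta,\ell_n+o(1)\}\le1$. We estimate $f$ by zero on this set.

Use $\lceil\eta n\rceil$ observations to form a pilot estimator $\tilde f$. Specifically, apply Lemma C.3(i) to the space of Lemma C.3(ii) with $I=[-1,1]$ and $r=\Omega$, and truncate at $\pm R_0$. By (14), the risk of $\tilde f$ is $o(\sigma^2)$.

On each of the two outer intervals of length $\ell$, use the estimator (15) with the other observations and the space of Lemma C.3(ii) for $r=(1+\eta)\Omega$. The squared bias is $o(\sigma^2\Omega/n)$ by (14). The dimension is at most $\ell r/\pi+o(\Omega)$, because $\kappa(r)\le rw(\Omega)$.

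Choose the orthonormal basis so that its first $2m-1$ elements span the trigonometric polynomials. Since $p\ge c_0$, their squares sum to at most $(2m-1)/(c_0\ell)=O(\Omega)$ at every point. There are at most $\kappa(r)$ other elements. Hence the integral in (16) has expectation at most
$$O(\Omega)\,\mathbb E|f-\tilde f|_{2,\mathbb P}^2+4R_0^2\kappa(r)=o(\sigma^2\Omega).$$
The total risk is thus at most $\frac{2\sigma^2\Omega}{\pi n}(\ell_n+C\eta+o(1))$. For $\mathcal U$, use the same estimator with $\ell=1$. Letting $\eta\to0$ completes the proof. ∎

## C Supporting lemmas for Appendix B

**Lemma C.1.** *Suppose that the Gram matrix $G$ of $g_1,\dots,g_d$ in $L^2(\mathbb P)$ has all eigenvalues at least $\lambda>0$, and that $\sum_j\xi_jg_j\in\mathcal F$ whenever $|\xi|_\infty\le\delta$. Then*
$$\mathcal R(\mathcal F)\ge\frac d{n/\sigma^2+\pi^2/(\lambda\delta^2)}.$$
*In particular, if $\mathcal F$ contains a $d$-dimensional $L^2(\mathbb P)$ ball of radius $\varrho$ centered at 0, then $\mathcal R(\mathcal F)\succsim\min\{\sigma^2d/n,\varrho^2\}$.*

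**Proof.** Project the estimator onto the span of the $g_j$. Give the $\xi_j$ independent priors with density $\delta^{-1}\cos^2(\pi\xi/2\delta)$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error matrix of any estimator of $\xi$ below by $(nG/\sigma^2+\pi^2\delta^{-2}I)^{-1}$. Multiply by $G$ and take the trace. For a ball, use an orthonormal basis and $\delta=\varrho/\sqrt d$. ∎

**Lemma C.2.** *For each $\eta\in(0,1/4]$ there is a constant $C_\eta$ with the following property. Let $r>0$, suppose that $\ell=1-\frac2\pi\Lambda(r)-C_\eta w(r)>0$, and put $d=\max\{1,\lfloor(1-2\eta)\ell r/\pi\rfloor\}$. Then*
$$\mathcal R(\mathcal U_2)\ge\frac{2d}{n/\sigma^2+C_\eta dT(r)^2/\ell}.$$
*For $\mathcal U$, the same bound holds for every $r$, with $\ell=2$ and numerator $d$.*

**Proof.** Let $\varphi$ be a real Schwartz function whose Fourier transform equals 1 on $[-\pi,\pi]$ and vanishes outside $[-(1+\eta)\pi,(1+\eta)\pi]$. For $\xi\in\mathbb R^d$, put
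$$g_\xi(x)=\sum_{j\in\mathbb Z}\xi_{j\bmod d}\,\varphi(xd/\ell-j).$$
This is an $\ell$-periodic trigonometric polynomial with frequencies at most $r_1=(1-\eta)r$; it is constant if $d=1$. Bernstein's inequality gives $|g_\xi^{(j)}|\le C_\eta r_1^j|\xi|_\infty$. By Parseval's identity, the integral of $g_\xi^2$ over a period is at least $\ell|\xi|_2^2/d$.

Take $\chi$ from Lemma 4 with $1/\beta_k=1/b_k-r_1$. Then $\beta_k\le b_k/\eta$ and $\beta_k-b_k\le rb_k^2/\eta$. By (2), $\nu\le w/\eta$ and $\sum_k\beta_k\le\Lambda+2w/\eta$. Hence $\chi\ge1/2$ on $[1-\ell,1]$.

Since $1/\beta_k$ is nondecreasing, Leibniz's rule and (3) give
$$|(\chi g_\xi)^{(k)}|\le C_\eta|\xi|_\infty\sum_{j=0}^k\binom kj\frac{r_1^{k-j}}{\beta_1\cdots\beta_j}\le C_\eta|\xi|_\infty\prod_{i\le k}\Big(r_1+\frac1{\beta_i}\Big)\le C_\eta|\xi|_\infty T(r)R_k.$$
Use this family on $[0,1]$ and an independent reflected copy on $[-1,0]$. Lemma C.1 applies with $2d$ parameters, $\lambda=c_0\ell/(4d)$ and $\delta=1/(C_\eta T(r))$. For $\mathcal U$, use $g_\xi$ itself and the inequality $r^k\le T(r)R_k$. ∎

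**Lemma C.3.**

*(i) If a $d$-dimensional space approximates every member of $\mathcal F\subset\mathcal U$ uniformly within $\delta$, then $\mathcal R(\mathcal F)\precsim\delta^2+\sigma^2d/n$.*

*(ii) Let $I\subset[-1,1]$ be an interval of length $\ell$, let $\kappa=\kappa(r)\ge1$, and put $m=\lceil\ell r/2\pi\rceil$. Consider the space spanned by the polynomials of degree at most $\kappa$ and the $\ell$-periodic trigonometric polynomials of degree less than $m$. Its dimension is at most $\kappa+1+\ell r/\pi$, and it approximates every $f\in\mathcal U$ uniformly on $I$ within $\pi/T(r)$.*

*(iii) We have $\mathcal R(\mathcal U)\precsim\sigma^2(\kappa(\Omega_n)+\Omega_n)/n$.*

**Proof.** (i) Let $(\phi_j)$ be an $L^2(\mathbb P)$-orthonormal basis of the space. Given $n'$ observations and a pilot estimator $\tilde f$ independent of them, put
$$\hat f=\sum_j\Big[\int\tilde f\phi_j\,d\mathbb P+\frac1{n'}\sum_i(Y_i-\tilde f(X_i))\phi_j(X_i)\Big]\phi_j.\tag{15}$$
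Conditionally on $\tilde f$, this is unbiased for the projection of $f$, with integrated variance at most
$$\frac1{n'}\Big[\sigma^2d+\int(f-\tilde f)^2\sum_j\phi_j^2\,d\mathbb P\Big].\tag{16}$$
Take $\tilde f=0$ and use $R_0\le C_0\sigma$.

(ii) There is a polynomial $q$ of degree at most $\kappa$ such that the derivatives of $f-q$ of order below $\kappa$ agree at the two ends of $I$; the equations for $q$ are triangular. The constant $q^{(\kappa)}$ is the mean of $f^{(\kappa)}$ over $I$, so $|(f-q)^{(\kappa)}|\le2R_\kappa$.

By Favard's theorem (DeVore and Lorentz, 1993, Chapter 7), an $\ell$-periodic function $g$ with $g^{(\kappa-1)}$ Lipschitz is within $\frac\pi2|g^{(\kappa)}|_\infty(2\pi m/\ell)^{-\kappa}$ of a trigonometric polynomial of degree less than $m$. For $g=f-q$, this is at most $\pi R_\kappa r^{-\kappa}=\pi/T(r)$.

(iii) If $\kappa(\Omega_n)\ge1$, combine (i), (ii) and (4). Otherwise the zero estimator has risk at most $R_0^2=T(\Omega_n)^{-2}=\sigma^2\Omega_n/n$. ∎
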